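\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}[definition]{Fact}

\newcommand{\DBU}{\textnormal{\textsc{DBU}}}
\newcommand{\QSAT}{\textnormal{\textsc{QSat}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hB}{\hat{B}}
\newcommand{\draw}{\mathsf{draw}}
\newcommand{\look}{\mathsf{look}}
\newcommand{\tell}{\mathsf{tell}}
\newcommand{\nil}{\mathsf{skip}}
\newcommand{\on}{\mathit{on}}

\title{When Does the Order of Theory of Mind Matter?\\
Classifying Dynamic Belief Update over Finite Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van de Pol, van Rooij and Szymanik model theory of mind as a model checking problem for dynamic epistemic logic. Their problem is intractable already for first-order beliefs, which leaves the difficulty of higher orders unexplained. We study it on stories of unbounded length that start from a single world and consist of chance events, observations, and announcements of constraints from a fixed finite language~$\Gamma$ with equality and constants. Actions may be hidden from some agents, provided that beliefs remain consistent (KD45).

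We classify all such languages over all finite domains. If $\Gamma$ has a Mal'tsev polymorphism, a question of any order with $\ell$ occurrences of atoms can be answered in time $2^{O(\ell)}n^{O(1)}$. Every other language has a critical order $\kappa\in\{1,2,3\}$. Fixed questions of order below $\kappa$ are decidable in polynomial time. At each order $k\ge\kappa$, some fixed question is $\Sigma^p_{k-\kappa+1}$-complete, and all lie in the Boolean closure of that class. So unless $\mathrm{P}=\mathrm{NP}$, tractability at the third order implies tractability at all orders. The critical order is one for 3-clauses, two for Horn rules and three for implications.
\end{abstract}

\section{Introduction}

Suppose that you are preparing a surprise party. You moved the cake while your sister was out, so you know where she thinks it is. It is not much harder to say where your brother thinks that she thinks it is. Now add a few rules: if the uncle comes then so does the aunt, and if both come then the party is in the garden. Everybody has seen some of the replies. Does your brother realize that your sister can work out where the party is? The two questions about your brother have the same depth, but the second seems to ask for more. This paper is about how the \emph{order} of theory of mind (ToM) interacts with the kind of information that it is applied to.

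Our starting point is the computational-level model of van de Pol, van Rooij and Szymanik \cite{PRS16,PRS18}, called \textsc{Dynamic Belief Update} (\DBU). It asks whether a belief statement holds after a sequence of actions of dynamic epistemic logic (DEL). They prove that \DBU{} is PSPACE-complete and look for restrictions that make it tractable. Two issues remain after their analysis. First, their tractability result requires the number of actions to be small. Second, people find higher-order ToM difficult \cite{KDB}, but \DBU{} is NP-hard already at order one, so the results do not account for this.

Later work has not removed either issue. Bolander and Lequen \cite{BL} settled all combinations of the seven parameters of \cite{PRS16}, and every tractable combination includes the number of actions. De Haan and van de Pol \cite{HP} showed that PSPACE-hardness of DEL model checking \cite{AS} persists with two agents and semi-private announcements. Such restrictions concern the size and shape of the input. We restrict its content, in the manner of Schaefer \cite{Sch}. We fix a finite set $\Gamma$ of relations, the forms that a fact or rule can take.

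\begin{framed}
\noindent $\DBU(\Gamma)$ (informal)

\noindent\emph{Instance:} A story in which things change, agents observe them, and facts of the forms in $\Gamma$ become known, possibly behind the backs of some agents. Nobody ends up with contradictory beliefs. Also given is a belief statement $\varphi$.

\noindent\emph{Question:} Does $\varphi$ hold when the story ends?
\end{framed}

We determine the complexity of $\DBU(\Gamma)$ at every order, for every finite $\Gamma$ that contains equality and constants (Theorem~\ref{main}). There are exactly four cases. NP-hard fixed questions appear at order one, at order two or at order three, or else a single fixed-parameter algorithm handles all orders. The only parameter of that algorithm is the number of occurrences of atoms in the question. The numbers of actions, agents and propositions are unbounded, and so is the order. In the other three cases, each order from the critical one onwards adds one level of the polynomial hierarchy.

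The closest technical work is by Bova, Chen and Valeriote \cite{BCV}, on containment of primitive positive formulas over a fixed structure. They obtain a trichotomy between P, coNP and $\Pi^p_2$, under two conjectures that have since been proved \cite{Bar,Bul,Zhu}. Containment resembles a second-order question, and for fixed questions of order two we find the same dividing lines. One of our gadgets comes from the same failure of modularity as theirs. The line that separates tractability at all orders from hardness at order three does not appear in their problem. We rely on several theorems about constraint satisfaction, which we state below.

Section~\ref{prelim} collects definitions and known results, and Section~\ref{model} defines the model. Section~\ref{results} proves the classification, lower bounds first. Section~\ref{disc} returns to ToM.

\section{Preliminaries}\label{prelim}

\subsection{Dynamic Epistemic Logic}

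Let $\A$ be a finite set of agents. A \emph{state} is a finite Kripke model with one relation for each agent and one designated world. Formulas are built from atoms with $\neg$, $\wedge$ and operators $\hB_i$ for $i\in\A$. The formula $\hB_i\varphi$ holds at a world if $\varphi$ holds at one of its $i$-successors. Belief is defined by $B_i\varphi=\neg\hB_i\neg\varphi$. A state satisfies a formula if its designated world does. The \emph{order} of $\varphi$ is its modal depth, and $\ell(\varphi)$ is the number of occurrences of atoms in it.

An \emph{action} is a finite set of events with one relation for each agent and one designated event. Each event has a precondition, which is a formula, and a postcondition, which is a conjunction of literals. The \emph{product update} $s\otimes\alpha$ of a state with an action \cite{BMS,PRS16} has as worlds the pairs $(w,e)$ such that $w$ satisfies the precondition of $e$. Two pairs are $i$-related if both components are. The valuation of $(w,e)$ is that of $w$, overwritten by the postcondition of $e$. The action is \emph{applicable} if the designated world and event form such a pair, which is then designated.

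\subsection{Complexity Theory}

We write $n$ for the input length. A problem with parameter $k$ is in FPT if it can be solved in time $g(k)n^{O(1)}$, and in XP if it can be solved in time $n^{g(k)}$, for a computable $g$. From \cite{PRS16} we take the parameters $a$ (number of agents), $c$ (size of preconditions), $e$ (events per action), $f$ (size of the formula) and $o$ (order). We add the parameter $\ell\le f$.

\textsc{Multicolored Clique} asks whether a graph whose vertices have $k$ colors contains a clique with one vertex of each color. It is W[1]-hard with parameter $k$ \cite{FHRV}.

The problem $\QSAT_j$ asks whether $Q_1V_1\cdots Q_jV_j.\,\theta$ is true, where the $V_i$ are blocks of Boolean variables, the quantifiers alternate, $Q_j=\exists$, and $\theta$ is in 3CNF. It is $\Sigma^p_j$-complete for odd $j$, $\Pi^p_j$-complete for even $j$, and PSPACE-complete when $j$ is part of the input \cite{Sto,Wra}. We may assume that each clause is positive or negative. Indeed, a clause with positive part $P$ and negative part $N$ can be replaced by $(P\vee v)\wedge(N\vee\neg v)$, with a new variable $v$ in $V_j$.

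\subsection{Constraint Languages}

Fix a finite set $D$ with $|D|\ge2$. A \emph{language} is a finite set $\Gamma$ of relations on $D$ that contains equality and all singletons $\{d\}$. A \emph{pp-formula} is built from relations of $\Gamma$ with $\wedge$ and $\exists$. Because of the singletons it may use constants. A \emph{pp-set} is a relation defined by a pp-formula, and algorithms represent it by such a formula. For $T\subseteq X\times Y$ and $s\in X$, the set $T_s=\{y:(s,y)\in T\}$ is a \emph{section} of $T$. Sections of pp-sets are pp-sets.

A \emph{polymorphism} of $\Gamma$ is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. We need three kinds of operation.
\begin{itemize}
\item A \emph{Mal'tsev} operation satisfies $m(x,x,y)=m(y,x,x)=y$.
\item A \emph{parallelogram} operation \cite{KS12} has arity $k+3$ for some $k\ge2$. It satisfies
\[
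p(x,x,y,\;z,y,\dots,y)=y\qquad\text{and}\qquad p(y,x,x,\;y,\dots,y,z,y,\dots,y)=y,
\]
where in the second identity $z$ may stand in any of the last $k-1$ places.
\item A \emph{weak near-unanimity} (WNU) operation has arity at least two and satisfies $w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y)$.
\end{itemize}
A language with a polymorphism of one kind also has polymorphisms of the later kinds. See \cite{BKW} for background.

\begin{fact}[\cite{Gei,BKKR}]\label{galois}
A nonempty relation is a pp-set if and only if all polymorphisms of $\Gamma$ preserve it.
\end{fact}

\begin{fact}[\cite{Bul,Zhu}]\label{csp}
If $\Gamma$ has a WNU polymorphism, then satisfiability of pp-formulas is decidable in polynomial time.
\end{fact}

In that case, by substituting constants, we can also test membership in a pp-set and find an element of a nonempty pp-set in polynomial time.

\begin{fact}[\cite{BJK,MM}]\label{gset}
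If $\Gamma$ has no WNU polymorphism, then there are a pp-set $X\subseteq D$ and a surjection $X\to\{0,1\}$ under which the preimage of every Boolean relation is a pp-set.
\end{fact}

The \emph{algebra of $\Gamma$} is $D$ with all polymorphisms as operations. The $4$-ary polymorphisms form a subalgebra $F$ of its $|D|^4$-th power. This is the free algebra on the projections $g_1,\dots,g_4$. Its congruences are pp-sets by Fact~\ref{galois}.

\begin{fact}[Day \cite{Day}; see also {\cite[Section 4.1]{BCV}}]\label{day}
Let $\alpha$, $\beta$ and $\delta$ be the congruences of $F$ generated by $\{(g_1,g_2),(g_3,g_4)\}$, by $\{(g_1,g_4),(g_2,g_3)\}$, and by $(\alpha\cap\beta)\cup\{(g_2,g_3)\}$, respectively. If $(g_1,g_4)\in\delta$, then the algebra of $\Gamma$ generates a congruence modular variety.
\end{fact}

\begin{fact}[Barto \cite{Bar}, with \cite{BIM,KS12}]\label{barto}
If the algebra of a finite language generates a congruence modular variety, then the language has a parallelogram polymorphism.
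\end{fact}

\section{Computational-level Model of Theory of Mind}\label{model}

A situation is described by finitely many \emph{variables} with values in $D$, such as the location of an object or the reply of a guest. The atoms are the propositions $x=d$. For each variable, exactly one of them holds in each world.

\begin{definition}[$\Gamma$-action]
The \emph{open} $\Gamma$-actions are the following, with any event designated. Preconditions and postconditions that are not mentioned are $\top$.
\begin{itemize}
\item $\draw(x)$ has one event for each $d\in D$, whose postcondition sets $x$ to $d$. Every agent has the universal relation.
\item $\look(O,x)$, for $O\subseteq\A$, has one event for each $d\in D$, with precondition $x=d$. Agents in $O$ have the identity relation and the others have the universal relation.
\item $\tell(R(\bar x))$, for $R\in\Gamma$, has a single event, with a loop for every agent. Its precondition says that the values of $\bar x$ form a tuple of $R$.
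\end{itemize}
The \emph{audience} of an open action is $\A$. An open action $\alpha$ also has a \emph{hidden} version $\alpha^H$ for each audience $H\subsetneq\A$, with one further, undesignated event $\nil$. Agents in $H$ keep their relations and get a loop at $\nil$. For the other agents, $\nil$ is the only successor of every event.
\end{definition}

Agents outside the audience thus believe that nothing has happened, as in the private announcements of \cite{BMS}. For fixed $\Gamma$, the parameters $c$ and $e$ are bounded.

\begin{definition}[$\Gamma$-story]
A \emph{$\Gamma$-story} consists of a state $s_0$ with one world, reflexive for all agents, and $\Gamma$-actions $\alpha_1,\dots,\alpha_u$ that are applicable in turn. Its \emph{final state} is $s_0\otimes\alpha_1\otimes\dots\otimes\alpha_u$. The story is \emph{open} if all its actions are. It is \emph{consistent} if every world of the final state that is reachable from the designated world has a successor for every agent.
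\end{definition}

The relations of a final state are always transitive and Euclidean. Consistency therefore says that its reachable part is a KD45 model, which is the notion of belief adopted in \cite{PRS16}. Open stories give S5 models, so they are consistent.

\begin{framed}
\noindent $\DBU(\Gamma)$ (formal)

\noindent\emph{Instance:} A $\Gamma$-story, promised to be consistent, and a formula $\varphi$.

\noindent\emph{Question:} Does the final state satisfy $\varphi$?
\end{framed}

We call $\varphi$ the \emph{question}. The complexity of a \emph{fixed} question is that of the problem in which only the story is the input.

The false belief task needs only equality and constants. Initially $x=\mathit{basket}$. Anne moves the marble in Sally's absence, which is $\draw(x)^H$ followed by $\tell(x=\mathit{box})^H$ with $H=\{\mathit{Anne}\}$. Afterwards $x=\mathit{box}$ and $B_{\mathit{Anne}}B_{\mathit{Sally}}(x=\mathit{basket})$ both hold. The rules about the party need an implication and a Horn clause.

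\section{Complexity Results}\label{results}

\subsection{The Critical Order}

\begin{definition}[Critical order]
The \emph{critical order} of $\Gamma$ is given by the first line that applies:
\[
\kappa(\Gamma)=\begin{cases}
\infty&\text{if $\Gamma$ has a Mal'tsev polymorphism,}\\
3&\text{if $\Gamma$ has a parallelogram polymorphism,}\\
2&\text{if $\Gamma$ has a WNU polymorphism,}\\
1&\text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{theorem}\label{main}
Let $\Gamma$ be a finite language with equality and constants on a finite domain, and let $\kappa=\kappa(\Gamma)$. If $\kappa=\infty$, then $\DBU(\Gamma)$ is solvable in time $2^{O(\ell)}n^{O(1)}$. If $\kappa$ is finite, the following hold.
\begin{enumerate}
\item Every fixed question of order less than $\kappa$ is in $\mathrm{P}$.
\item For $k\ge\kappa$, every fixed question of order $k$ is in the Boolean closure of $\Sigma^p_{k-\kappa+1}$. Some fixed question of order $k$ with $\ell\le2$ is $\Sigma^p_{k-\kappa+1}$-complete, already with $k$ agents.
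\item When the order and the number of agents are unbounded, $\DBU(\Gamma)$ is $\mathrm{PSPACE}$-complete, already for $\ell\le2$.
\item If $\kappa\ge2$, then $\DBU(\Gamma)$ at order one is in $\mathrm{FPT}$ with parameter $\ell$. If $\kappa=3$, then at order two it is in $\mathrm{XP}$ with parameter $\ell$ and $\mathrm{W[1]}$-hard with parameter $f$.
\end{enumerate}
All lower bounds hold for open stories. The upper bounds in items 1--4 hold also without the promise of consistency.
\end{theorem}

\subsection{Intractability Results}

Our reductions describe their models by a law and a set of observed variables for each agent. These are the knowledge structures of \cite{BEGS}.

\begin{lemma}\label{realize}
Suppose that we are given a pp-formula $\Phi$ with free variables $V$, a solution $w$ together with witnesses for the bound variables, and sets $O_i\subseteq V$ for $i\in\A$. Consider the state whose worlds are the solutions of $\Phi$, with $w$ designated, in which two worlds are $i$-related if they agree on $O_i$. We can compute in polynomial time an open story whose final state satisfies the same formulas over $V$.
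\end{lemma}

\begin{proof}
Write $\Phi$ in prenex form. Draw all variables, free and bound, with the given values designated. Tell every conjunct. Perform $\look(\{i\},x)$ for all $i$ and all $x\in O_i$. The worlds of the final state are the assignments that satisfy all conjuncts, and two of them are $i$-related if they agree on $O_i$. Restriction to $V$ is a bisimulation onto the required state.
\end{proof}

We have to simulate truth values by tuples over $D$. The difficulty is that $\Gamma$ may be unable to exclude unintended tuples. The next lemma makes every tuple behave like one of two values.

\begin{lemma}\label{two}
Let $X$ and $T\subseteq X\times D^r$ be pp-sets such that the sections $T_s$, $s\in X$, are not all equal. Let $M$ be the intersection of all these sections. There is an intersection of sections $N\supsetneq M$ such that $T_s\cap N\in\{M,N\}$ for all $s\in X$, and both values occur.
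\end{lemma}

\begin{proof}
Among the intersections of one or more sections, let $N$ be a minimal one different from $M$. Each $T_s\cap N$ is again such an intersection, so it equals $M$ or $N$. Some section contains $N$. Not all do, since $N\ne M$.
\end{proof}

A \emph{sort} is a pp-set $X\subseteq D^r$ divided into two nonempty parts, whose elements we call \emph{true} and \emph{false}. The parts need not be pp-sets. The relations in the next two lemmas are related to the crosses \cite{KS17} and pentagons \cite{BCV,Opr} of universal algebra. We derive the exact forms that we need.

\begin{lemma}\label{nand}
If $\Gamma$ has no Mal'tsev polymorphism, then there are sorts $X$ and $Y$ such that $\{(s,q)\in X\times Y: s\text{ and }q\text{ are not both true}\}$ is a pp-set.
\end{lemma}

\begin{proof}
Regard binary operations on $D$ as tuples of length $|D|^2$, and let $\pi_1,\pi_2$ be the projections. The relation
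\[
T=\{(g(\pi_1,\pi_1,\pi_2),\,g(\pi_2,\pi_1,\pi_1)) : g\text{ is a ternary polymorphism}\}
\]
is a pp-set by Fact~\ref{galois}. Taking projections for $g$ shows that it contains $(\pi_1,\pi_2)$, $(\pi_1,\pi_1)$ and $(\pi_2,\pi_1)$. It does not contain $(\pi_2,\pi_2)$, since $g$ would then be Mal'tsev.

Restrict the first component to $X=\{s:(s,\pi_1)\in T\}$. This set contains $\pi_1$ and $\pi_2$, whose sections differ. Lemma~\ref{two} gives $M\subsetneq N$, and $\pi_1\in M$. Put $Y=N$. Call $s\in X$ true if $T_s\cap N=M$, and call $q\in Y$ true if $q\notin M$. Then $T\cap(X\times Y)$ is the required relation.
\end{proof}

\begin{lemma}\label{monotone}
If $\Gamma$ has no parallelogram polymorphism, then there is a sort $X$ with the following property. Given a formula $\mu(s_1,\dots,s_m)$ built with $\wedge$ and $\vee$, we can compute in polynomial time a pp-formula for the set of $\bar s\in X^m$ whose truth values make $\mu$ false. If all $s_i$ are false, we can also compute witnesses for its bound variables.
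\end{lemma}

\begin{proof}
The idea is to find an equivalence relation that a true value makes finer, and to combine copies of it in series and in parallel.

Take $F,\alpha,\beta,\delta$ as in Fact~\ref{day}. By Facts~\ref{day} and~\ref{barto}, $(g_1,g_4)\notin\delta$. Define a pp-set $T\subseteq F\times F^2$ by
\[
(p,q)\in T_s\iff\exists p',q'\;\bigl(s\,\beta\,p'\ \wedge\ s\,\beta\,q'\ \wedge\ p\,\alpha\,p'\ \wedge\ q\,\alpha\,q'\ \wedge\ p'\,\delta\,q'\bigr).
\]
Each $T_s$ is symmetric. Given $s$ and $p$, any two choices for $p'$ are related by $\alpha\cap\beta\subseteq\delta$. Hence $T_s$ is also transitive.

Let $X$ be the pp-set of all $s$ such that $T_s$ contains $(g_1,g_1)$ and $(g_4,g_4)$. Then $g_1\in X$, with witnesses $g_1$ and $g_4$. Also $g_2\in X$, with witnesses $g_2$ and $g_3$, and these show that $(g_1,g_4)\in T_{g_2}$. On the other hand $(g_1,g_4)\notin T_{g_1}$, because witnesses would satisfy $g_1\,\delta\,p'\,\delta\,q'\,\delta\,g_4$.

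Let $Z$ be the set of all $p$ with $(p,p)\in T_s$ for every $s\in X$. It is a finite intersection of pp-sets, and it contains $g_1$ and $g_4$. The sections of $T\cap(X\times Z^2)$ are therefore equivalence relations on $Z$, and they are not all equal. Lemma~\ref{two} gives equivalence relations $M\subsetneq N$ on $Z$. Call $s\in X$ true if $T_s\cap N=M$.

We now define binary relations $\Theta_\mu$ on $Z$, depending on $\bar s\in X^m$:
\[
\Theta_{s_i}=T_{s_i}\cap N,\qquad
\Theta_{\mu\vee\nu}=\Theta_\mu\cap\Theta_\nu,\qquad
\Theta_{\mu\wedge\nu}=\Theta_\mu\circ\Theta_\nu .
\]
This gives a pp-formula in $\bar s,p,q$ with $O(|\mu|)$ conjuncts. We have $M\circ M=M$ and $M\circ N=N\circ M=N\circ N=N$. So by induction, $\Theta_\mu=M$ if $\mu$ is true and $\Theta_\mu=N$ otherwise. Substituting a fixed pair from $N\setminus M$ for $(p,q)$ gives the required formula.

If all $s_i$ are false, all these relations equal $N$. As the middle point of each composition we can then take its left endpoint. The remaining witnesses belong to definitions of constant size.
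\end{proof}

A \emph{register} of sort $X$ is a tuple of variables constrained to lie in $X$. Two registers \emph{exclude} each other if they are constrained not to be both true.

We also need registers that a single atom can test. Fix a true $t\in X\subseteq D^r$. Let $h\le r$ be the largest index such that some false element agrees with $t$ before coordinate $h$. A \emph{switch} is a register $z$ whose first $h-1$ coordinates are constrained to equal those of $t$. Write $\on(z)$ for the atom $z_h=t_h$. A switch can take a false value, and it can take the value $t$, which satisfies $\on(z)$. By the choice of $h$, the atom $\on(z)$ implies that $z$ is true.

\begin{proposition}\label{hard}
Let $\kappa=\kappa(\Gamma)$ be finite. For each $j\ge1$ there is a question
\[
\varphi_j=[Q_1]\cdots[Q_j]\,\omega
\]
such that $\QSAT_j$ reduces to evaluating $\varphi_j$ on open stories with $j+\kappa-1$ agents. Here $[Q_i]$ is $\hB_i$ if $Q_i=\exists$ and $B_i$ otherwise, $\omega$ has order $\kappa-1$, and $\ell(\omega)\le2$. The reduction takes polynomial time also when $j$ is part of the input.
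\end{proposition}

\begin{proof}
As in \cite[Theorem 1]{PRS16}, quantifiers are simulated by agents. We first turn the instance $Q_1V_1\cdots Q_jV_j.\,\theta$ into a game whose only constraints are exclusions. We then test its outcome with $\kappa-1$ further modalities.

Take sorts $X,Y$ from Lemma~\ref{nand} if $\kappa=3$. Take $X=Y$ from Lemma~\ref{monotone} if $\kappa=2$, and from Fact~\ref{gset} if $\kappa=1$. In each case exclusion between $X$ and $Y$ is a pp-set.

\smallskip
\emph{The game.} Each literal gets a register, its \emph{witness}. Each literal of a universal variable gets a second register, its \emph{blocker}. Registers of positive literals have sort $X$, and those of negative literals have sort $Y$. Every register of $v$ excludes every register of $\neg v$.

For $i<j$, let $Z_i$ consist of the blockers for $V_i$ if $Q_i=\forall$, and of the witnesses for $V_i$ if $Q_i=\exists$. Let $Z_j$ consist of all remaining witnesses. In round $i$, player $Q_i$ gives values to $Z_i$, respecting the exclusions within $Z_1\cup\dots\cup Z_i$. Making all of $Z_i$ false is always legal. Player $\exists$ wins if every clause contains a literal with a true witness.

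We claim that $\exists$ has a winning strategy if and only if the instance is true. Read round $i$ as an assignment to $V_i$, in which $v$ is true exactly when the register of the literal $v$ in $Z_i$ is true. Under this reading, if a literal over $V_i$ is false then its register in $Z_i$ is false. Let the player who wins the quantified formula follow a winning strategy for it. For each of that player's variables, the register of the chosen literal is made true and the opposite one false.

If this player is $\exists$, then the blockers of false literals are false. In the last round she can therefore make the witness of each universal literal true exactly when the literal is true. Every clause then has a true witness. If this player is $\forall$, then the witnesses of false universal literals are excluded by true blockers. The witnesses of false existential literals are false as well. So a false clause has no true witness. This proves the claim.

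\smallskip
\emph{The test.} We add the following registers, constraints and agents.
\begin{itemize}
\item If $\kappa=1$, add a switch $z$. For each clause, require that $z$ is false or the clause has a true witness. These constraints involve at most four registers, and Fact~\ref{gset} provides them. Put $\omega=\on(z)$.

\item If $\kappa=2$, add a switch $z$. Use Lemma~\ref{monotone} to require that the statement ``$z$ is true and every clause has a true witness'' is false. Agent $j+1$ observes exactly the registers of the game. Put $\omega=B_{j+1}\neg\on(z)$. If $\exists$ has won, then $z$ must be false. Otherwise $z$ can be turned on. So $\omega$ holds exactly when $\exists$ has won.

\item If $\kappa=3$, add switches $z$ of sort $X$ and $z'$ of sort $Y$. Give each clause a register, its \emph{detector}. The detector of a positive clause has sort $Y$ and excludes $z$ and the witnesses of the clause. The detector of a negative clause has sort $X$ and excludes $z'$ and the witnesses of the clause. Agent $j+1$ observes all registers except the detectors. Agent $j+2$ observes only the detectors. Put
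\[
\omega=B_{j+1}\hB_{j+2}\bigl(\on(z)\wedge\on(z')\bigr).
\]
The subformula beginning with $\hB_{j+2}$ holds exactly when all detectors are false. When both switches are false, a detector can be made true exactly when its clause has no true witness. So at worlds with false switches, $\omega$ holds exactly when $\exists$ has won.
\end{itemize}

\emph{The quantifiers.} In the designated world all registers are false. Agent $i\le j$ observes $Z_1,\dots,Z_{i-1}$ and the switches, except that for $\kappa=1$ agent $j$ does not observe the switch. Lemma~\ref{realize} turns this description into an open story.

In all three cases, every legal partial play extends to a world in which the switches have their designated values: make all remaining registers false. Consider any world with these switch values, and let $i\le j$. The values of $Z_i$ in its $i$-successors are exactly the legal moves in the position given by $Z_1,\dots,Z_{i-1}$. By the description of the tests, $\hB_j\omega$ holds there exactly when $\exists$ has a winning last move. By downward induction on $i$, the formula $[Q_i]\cdots[Q_j]\omega$ holds there exactly when $\exists$ can force a win from the position given by $Z_1,\dots,Z_{i-1}$. The case $i=1$ proves the proposition.
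\end{proof}

\begin{proposition}\label{wone}
If $\Gamma$ has no Mal'tsev polymorphism, then $\DBU(\Gamma)$ with parameter $f$ is $\mathrm{W[1]}$-hard, already for open stories, two agents and order two.
\end{proposition}

\begin{proof}
We reduce from \textsc{Multicolored Clique}, after deleting all edges inside color classes. Take $X,Y$ from Lemma~\ref{nand}. Each vertex $v$ gets registers $s_v$ of sort $X$ and $q_v$ of sort $Y$. Let $s_v$ exclude $q_w$ whenever $v$ and $w$ are distinct and not adjacent. For each color $i$, add a switch $z_i$ of sort $Y$ that excludes every $s_v$ of that color, and a switch $z'_i$ of sort $X$ that excludes every $q_v$ of that color. Agent 1 observes nothing, and agent 2 observes all $s_v$ and $q_v$. Designate a world in which all registers are false, and apply Lemma~\ref{realize}. The question is
\[
\hB_1B_2\bigwedge_{i=1}^k\bigl(\neg\on(z_i)\wedge\neg\on(z'_i)\bigr),
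\]
which has size $O(k)$.

It holds exactly when some world has, for each color $i$, vertices $v_i,w_i$ of that color with $s_{v_i}$ and $q_{w_i}$ true. A multicolored clique gives such a world. Conversely, in such a world each $v_i$ is equal or adjacent to each $w_h$. Hence $v_i=w_i$ for all $i$, and these vertices form a clique.
\end{proof}

\subsection{Tractability Results}

A world of the final state is a sequence of events, one from each action. For $G\subseteq\A$, let $S_G$ be the set of worlds that have $\nil$ at exactly those actions whose audience does not contain $G$. The designated world lies in $S_\emptyset$. We identify a world of $S_G$ with the tuple over $D$ that lists the events of its unskipped $\draw$ and $\look$ actions.

\begin{lemma}\label{persp}
In every $\Gamma$-story, the $i$-successors of a world in $S_G$ lie in $S_{G\cup\{i\}}$. Given $G$ and $i$, we can compute in polynomial time pp-formulas for $S_G$ and for the $i$-successor relation from $S_G$ to $S_{G\cup\{i\}}$. On $S_G$, each atom is either constant or says that one coordinate has a given value.
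\end{lemma}

\begin{proof}
In a world of $S_G$, the value of a variable at any moment is the event of its latest unskipped draw. If there is no such draw, it is the initial value. This proves the claim about atoms. It also turns the precondition of each unskipped action into one constraint from $\Gamma$ on coordinates and constants. These constraints define $S_G$.

An $i$-successor has $\nil$ exactly where the given world has $\nil$ or where $i$ is outside the audience. So it lies in $S_{G\cup\{i\}}$. A world of that set is a successor exactly when the two worlds agree at each action $\look(O,x)$ with $i\in O$ that is skipped in neither. This is a conjunction of equalities.
\end{proof}

Suppose first that $\Gamma$ has a Mal'tsev polymorphism $m$. If a pp-set contains $(x,y)$, $(x',y)$ and $(x',y')$, then applying $m$ shows that it contains $(x,y')$. Hence:
\begin{equation}\label{rect}
\text{any two sections of a pp-set are equal or disjoint.}
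\end{equation}
In particular, a pp-set $T\subseteq P\times P$ that is reflexive on $P$ is an equivalence relation, because $y\in T_x$ implies $T_x=T_y$. The next lemma works one coordinate at a time, in the spirit of \cite{BD}.

\begin{lemma}\label{trans}
Let $\Gamma$ have a Mal'tsev polymorphism. Given pp-formulas for a nonempty set $P\subseteq D^r$ and an equivalence relation $\sim$ on $P$ with $K$ classes, we can find one element of each class in time polynomial in $K$ and the input length.
\end{lemma}

\begin{proof}
For $x,y\in P$, write $x\sim_h y$ if some $x'\sim x$ agrees with $y$ on the first $h$ coordinates. This is a pp-set that contains $\sim$. It is therefore an equivalence relation with at most $K$ classes. Moreover, $\sim_0$ has one class and $\sim_r$ equals $\sim$.

Let $L$ be a set of representatives for $\sim_{h-1}$. For each $y\in L$ and $d\in D$, find an element of $P$ that begins with $y_1,\dots,y_{h-1},d$, if there is one. These elements meet every class of $\sim_h$. Indeed, given $x\in P$, there are $y\in L$ and $x'\sim x$ that agree on the first $h-1$ coordinates. The element found for $y$ and $d=x'_h$ is then $\sim_h$-equivalent to $x$. Remove duplicates by testing $\sim_h$. All searches and tests take polynomial time by Fact~\ref{csp}.
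\end{proof}

\begin{theorem}\label{maltsev}
If $\Gamma$ has a Mal'tsev polymorphism, then a question with $\ell$ occurrences of atoms can be evaluated on a consistent $\Gamma$-story in time $2^{O(\ell)}n^{O(1)}$.
\end{theorem}

\begin{proof}
For each subformula we divide the relevant worlds into a few classes on which it is constant. The point is that a belief operator never increases the number of classes.

For each occurrence $\psi$ of a subformula of $\varphi$, define the set $W_\psi$ of worlds at which it is evaluated. The set $W_\varphi$ contains only the designated world. Boolean connectives pass their set on to their arguments. If $\psi=\hB_i\chi$, then $W_\chi$ is the set of $i$-successors of worlds in $W_\psi$. By Lemma~\ref{persp}, each $W_\psi$ lies in a single $S_G$ and has a pp-formula of polynomial size. By consistency it is nonempty, and each of its worlds has a successor for every agent.

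We construct pp-formulas for equivalence relations $\sim_\psi$ on $W_\psi$ such that $\psi$ is constant on each class and there are at most $|D|^{\ell(\psi)}$ classes.
\begin{itemize}
\item For an atom, take equality of the coordinate that it mentions. If the atom is constant, take the universal relation.
\item For $\neg\chi$, take $\sim_\chi$. For $\chi\wedge\chi'$, take the intersection of $\sim_\chi$ and $\sim_{\chi'}$.
\item For $\psi=\hB_i\chi$ and $x,x'\in W_\psi$, put $x\sim_\psi x'$ if $x$ and $x'$ have $i$-successors $y$ and $y'$ with $y\sim_\chi y'$.
\end{itemize}
Only the last case needs an argument. For $x\in W_\psi$, let $C_x$ be the union of the $\sim_\chi$-classes that contain an $i$-successor of $x$. The sets $C_x$ are the sections of a pp-set. They are nonempty by consistency, and equal or disjoint by~\eqref{rect}. Since $x\sim_\psi x'$ means $C_x\cap C_{x'}\neq\emptyset$, it is equivalent to $C_x=C_{x'}$. Thus $\sim_\psi$ is an equivalence relation. Its classes correspond to disjoint nonempty unions of $\sim_\chi$-classes, so it has no more classes than $\sim_\chi$. Finally, $\psi$ holds at $x$ exactly when $\chi$ holds somewhere in $C_x$. So $\psi$ is constant on each class.

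The formula for $\sim_\psi$ uses the formula for each immediate subformula once and adds polynomially many conjuncts. All these formulas therefore have polynomial size.

The algorithm uses Lemma~\ref{trans} to find representatives for every $\sim_\psi$, and computes their truth values from the atoms upwards. For a Boolean connective, it finds the equivalent representatives for the arguments and looks up their values. For $\hB_i\chi$ at $x$, it tests whether $C_x$ contains a representative at which $\chi$ is true. This takes $|D|^{O(\ell)}n^{O(1)}$ applications of Fact~\ref{csp}.
\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, the dependence on $\ell$ cannot be made polynomial. After a sequence of draws, $\hB_1\chi$ expresses satisfiability of a propositional formula $\chi$.

With a parallelogram polymorphism we can still eliminate one layer of negation. The following lemma adapts the description of relations by small projections and forks from \cite{BIM,IMM}.

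\begin{lemma}\label{compl}
Let $\Gamma$ have a parallelogram polymorphism. Given a pp-set $R\subseteq D^r$, we can compute in polynomial time a list of pp-sets whose union is $D^r\setminus R$.
\end{lemma}

\begin{proof}
Let the polymorphism $p$ have arity $k+3$. Call $(d,d')$ an \emph{$h$-fork} if there are $v,v'\in R$ that agree before coordinate $h$ and have $v_h=d$ and $v'_h=d'$. We claim that $y\notin R$ if and only if one of the following holds.
\begin{enumerate}
\item[(A)] For some set $J$ of fewer than $k$ coordinates, no element of $R$ agrees with $y$ on $J$.
\item[(B)] For some $h$, some $x\in R$ agrees with $y$ before $h$, and $(x_h,y_h)$ is not an $h$-fork.
\end{enumerate}
If $y\in R$, then neither holds. Conversely, suppose that neither holds. We show that for every set $J$ of coordinates, some element of $R$ agrees with $y$ on $J$. We use induction on $\max J$ and then on $|J|$. As (A) fails, we may assume $|J|\ge k$.

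Let $h=\max J$. By induction, some $x\in R$ agrees with $y$ before $h$. As (B) fails, there are $v,v'$ witnessing that $(x_h,y_h)$ is an $h$-fork. Choose distinct $j_1,\dots,j_k\in J$ with $j_1=h$. By induction, there are $w^1,\dots,w^k\in R$ such that $w^i$ agrees with $y$ on $J\setminus\{j_i\}$. Consider
\[
p(x,v,v',w^1,\dots,w^k)\in R .
\]
At coordinate $h$ the arguments are $(x_h,x_h,y_h,w^1_h,y_h,\dots,y_h)$, so the value is $y_h$. At any other $j\in J$ they begin with $(y_j,v_j,v_j,y_j)$, and at most one later argument differs from $y_j$. So the value is $y_j$. This proves the claim.

By Fact~\ref{csp} we can compute all forks, and all projections of $R$ to fewer than $k$ coordinates. Condition (A) is then a union of polynomially many pp-sets, one for each tuple missing from such a projection. Condition (B) is a union of at most $r|D|^2$ pp-sets, one for each $h$ and each pair that is not an $h$-fork.
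\end{proof}

\begin{proposition}\label{low}
Suppose that we are given a $\Gamma$-story, not necessarily consistent, a world in some $S_G$, and a formula $\varphi$.
\begin{enumerate}
\item If $\Gamma$ has a WNU polymorphism and $\varphi$ has order at most one, then $\varphi$ can be evaluated at that world in time $2^{O(\ell)}n^{O(1)}$.
\item If $\Gamma$ has a parallelogram polymorphism and $\varphi$ has order at most two, then this can be done in time $n^{g(\ell)}$ for a computable $g$.
\end{enumerate}
\end{proposition}

\begin{proof}
On each $S_G$, a propositional formula $\chi$ defines a union of at most $|D|^{\ell(\chi)}$ pp-sets. These are obtained by fixing the coordinates that it mentions. The preimage of a pp-set under a successor relation is a pp-set, so the same holds for $\hB_i\chi$. Membership tests now give item 1.

It also follows that a subformula $\chi$ of order at most one defines a Boolean combination of at most $m=\ell|D|^\ell$ pp-sets. Put this combination in disjunctive normal form, replace each complement by the union from Lemma~\ref{compl}, and distribute. This expresses $\chi$ as a union of $n^{O(m)}$ pp-sets. Taking preimages does the same for $\hB_i\chi$, and membership tests give item 2.
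\end{proof}

\subsection{Inconsistent Beliefs}

Only Theorem~\ref{maltsev} uses the promise of consistency. We show that the promise can be dropped for two-valued variables, at the price of a worse dependence on the question. It cannot be dropped in general. Recall that a Boolean language has a Mal'tsev polymorphism exactly when it is \emph{affine}, that is, when its relations are definable by linear equations modulo 2.

\begin{proposition}\label{affine}
If $D=\{0,1\}$ and $\Gamma$ is affine, then evaluating questions on arbitrary $\Gamma$-stories is in $\mathrm{FPT}$ with parameter $f$.
\end{proposition}

\begin{proof}
We use the counting argument behind quantifier elimination for modules \cite{Bau}. Each occurrence of a subformula is evaluated on the set $S_G$, where $G$ contains the agents of the modalities above it. We express it there as a Boolean combination of affine sets, whose number is bounded in terms of $f$. Atoms and Boolean connectives are immediate.

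Suppose that $\chi$ is a Boolean combination of affine sets $P_1,\dots,P_m\subseteq S_{G\cup\{i\}}$. For $I\subseteq\{1,\dots,m\}$, let $P_I=S_{G\cup\{i\}}\cap\bigcap_{h\in I}P_h$. Write the indicator function of $\chi$ as $\sum_Ic_I\mathbf{1}_{P_I}$ with integers $c_I$. The worlds of $S_G$ with an $i$-successor in $P_I$ form an affine set $P'_I$. They all have the same number $n_I$ of such successors, since the nonempty sections of an affine relation are cosets of one subspace. Gaussian elimination computes $P'_I$ and $n_I$. Now $\hB_i\chi$ holds at $x$ exactly when $\sum_Ic_In_I\mathbf{1}_{P'_I}(x)>0$. This is a Boolean combination of the $2^m$ sets $P'_I$.
\end{proof}

\begin{proposition}\label{four}
There is a language on four elements that has a Mal'tsev polymorphism and for which a fixed question of order three is NP-hard on arbitrary stories.
\end{proposition}

\begin{proof}
Let $D=\{0,0',1,2\}$, and let $h\colon D\to\mathbb{Z}_3$ send $0'$ to $0$ and fix the other elements. Besides equality and constants, let $\Gamma$ contain the relations $h(x)=h(y)$ and $h(x)+h(y)+h(z)=h(w)$. Define $m(x,y,z)$ to be $z$ if $x=y$, to be $x$ if $y=z$, and to be $h(x)-h(y)+h(z)$ otherwise. Then always $h(m(x,y,z))=h(x)-h(y)+h(z)$, so $m$ is a Mal'tsev polymorphism.

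We reduce from positive not-all-equal 3-satisfiability \cite{Sch}. For each clause $\{x,y,z\}$, take a new variable $w$ and the equation $h(x)+h(y)+h(z)=h(w)$. Three elements of $\{1,2\}$ have a nonzero sum exactly when they are not all equal. So the instance is satisfiable exactly when the equations have a solution in $\{1,2\}$.

The story has three agents, and all designated values are $0$. For each variable $x$, draw $x$ and a copy $x'$, and tell $x=x'$. Tell all equations. Next, with audience $\{1,2\}$, draw each $x'$ again and tell $h(x)=h(x')$. Finally, in open actions, let agent 2 look at every $x$, and let agent 3 look at every $x$ and $x'$.

A world of $S_{\{1,2\}}$ has a $3$-successor exactly when $x=x'$ for all $x$. Hence $B_2\hB_3\top$ holds at a world of $S_{\{1\}}$ exactly when every $x$ lies in $\{1,2\}$. So $\hB_1B_2\hB_3\top$ holds exactly when the instance is satisfiable.
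\end{proof}

\subsection{Overview of the Results}

\begin{proof}[Proof of Theorem~\ref{main}]
The case $\kappa=\infty$ is Theorem~\ref{maltsev}. Let $\kappa$ be finite. A fixed formula of order less than $\kappa$ can be evaluated in polynomial time at any given world of any $S_G$. This is trivial for $\kappa=1$ and is Proposition~\ref{low} otherwise. Item 1 follows.

For item 2, we show by induction on $j\ge0$ that evaluating a fixed formula of order at most $\kappa-1+j$ at such a world is in the Boolean closure of $\Sigma^p_j$. The case $j=0$ has just been treated. For $j\ge1$, the formula is a Boolean combination of atoms and formulas $\hB_i\chi$ with $\chi$ of order at most $\kappa-2+j$. To verify $\hB_i\chi$, guess a successor and verify $\chi$ there. This is in $\Sigma^p_j$, which contains the Boolean closure of $\Sigma^p_{j-1}$.

Now put $j=k-\kappa+1$. The question $\varphi_j$ of Proposition~\ref{hard} has order $k$. It consists of $j$ alternating quantifiers over worlds, followed by a test that takes polynomial time. So $\varphi_j$ is $\Sigma^p_j$-complete for odd $j$, and $\neg\varphi_j$ is $\Sigma^p_j$-complete for even $j$.

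In item 3, hardness is Proposition~\ref{hard} with unbounded $j$. Membership holds for \DBU{} in general \cite[Theorem 2]{PRS16}. Item 4 combines Propositions~\ref{low} and~\ref{wone}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{@{}cllllll@{}}
\toprule
$\kappa$ & Example & Order 1 & Order 2 & Order 3 & Order $k>3$ & Unbounded\\
\midrule
$\infty$ & $x\oplus y=z$ & FPT & FPT & FPT & FPT & FPT\\
3 & $x\to y$ & FPT & XP, W[1]-hard & NP & $\Sigma^p_{k-2}$ & PSPACE\\
2 & $x\wedge y\to z$ & FPT & NP & $\Sigma^p_2$ & $\Sigma^p_{k-1}$ & PSPACE\\
1 & all 3-clauses & NP & $\Sigma^p_2$ & $\Sigma^p_3$ & $\Sigma^p_k$ & PSPACE\\
\bottomrule
\end{tabular}
\caption{The complexity of $\DBU(\Gamma)$. Parameterized entries hold for both $\ell$ and $f$. An entry NP or $\Sigma^p_j$ means that some fixed question is complete for that class and that all are in its Boolean closure. PSPACE means PSPACE-complete for $\ell\le2$.}
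\label{tab}
\end{table}

Table~\ref{tab} summarizes the theorem. In the notation of \cite{PRS16}, it gives the following dichotomy.

\begin{corollary}
If $\Gamma$ has a Mal'tsev polymorphism, then $\{f\}$-$\DBU(\Gamma)$ is fixed-parameter tractable. Otherwise even $\{a,c,e,f,o\}$-$\DBU(\Gamma)$ is para-NP-hard.
\end{corollary}

For $D=\{0,1\}$, the polymorphisms can be read off from Post's lattice \cite{Post,Sch}. The critical order is given by the first of the following lines that applies.
\begin{itemize}
\item It is $\infty$ if $\Gamma$ is affine.
\item It is 3 if all relations are definable in 2CNF, or all by implications, unit clauses and positive clauses, or all by implications, unit clauses and negative clauses.
\item It is 2 if all relations are Horn, or all are dual Horn.
\item It is 1 otherwise.
\end{itemize}
By Proposition~\ref{affine}, for these languages the whole table holds with parameter $f$ even for inconsistent stories. On larger domains, the row $\kappa=\infty$ includes linear equations over finite rings, cosets of subgroups of powers of a finite group, and the language of equality and constants alone.

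\section{Discussion \& Conclusions}\label{disc}

We began with two issues left by \cite{PRS16}. The first was whether ToM can be tractable when there are many updates. Theorem~\ref{maltsev} shows that it can. It covers consistent stories in which objects are moved, compared and inspected, seen or unseen, by any number of agents. A question of the form ``she thinks that he does not think that \dots{} $p$'' about such a story takes polynomial time, whatever its order. The final state may have exponentially many worlds with different valuations, so a large model need not be an obstacle. Unless $\mathrm{P}=\mathrm{NP}$, the Mal'tsev languages are the only ones that are tractable at all orders.

The second issue was the role of the order. In \cite{PRS16,PRS18}, bounding it does not help. This agrees with the last row of Table~\ref{tab}, where reasoning about the facts is hard before any beliefs are nested. In the two middle rows the facts are easy, and so is every fixed question about first-order beliefs. Hardness arises there only from nesting. The order then acts as a threshold, like clause length in satisfiability, and the threshold is never higher than three.

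These are worst-case statements, and they do not show how people solve ToM tasks. They do suggest an experiment in which order and content are varied together. If human difficulty follows the classification, then adding a level of belief should cost more in long stories about conditional rules than in long stories about locations and identities.

The classification assumes a one-world initial state and preconditions about facts, not about beliefs. Allowing announcements about beliefs is a natural next step. Two further problems remain open. Our lower bounds use as many agents as the order, and we have not determined the levels above the critical order for a fixed number of agents. Also, Proposition~\ref{four} shows that inconsistent stories over larger domains need a different criterion, unless $\mathrm{P}=\mathrm{NP}$.

\end{document}
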